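# Rigidity of generalized nonexpansive retracts and a spectral theorem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a smooth Banach space can be read off from its generalized nonexpansive retracts. We show that two complete smooth norms on a real vector space with the same retracts give isometric spaces, and differ only by a weight spread over $L^2$-summands. The proof rests on a spectral theorem valid in every real Banach space. As an application, every bounded adjoint abelian operator on a real or complex Banach space is a spectral operator of scalar type.

2020 *Mathematics Subject Classification.* Primary 47H09, 46B04; Secondary 47B40, 47H05.

*Key words and phrases.* Adjoint abelian operator, duality mapping, generalized nonexpansive retract, $L^2$-projection, spectral measure.

## 1. Introduction

Let $E$ be a smooth real Banach space with duality mapping $J$, and put
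$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Following Ibaraki and Takahashi [10], a nonempty closed set $C\subset E$ is a *generalized nonexpansive retract* if some retraction $R$ of $E$ onto $C$ satisfies
$$\phi(Rx,u)\le\phi(x,u)\qquad(x\in E,\ u\in C). \tag{1.1}$$
In a Hilbert space these sets are the nonempty closed convex sets. In 2007, Kohsaka and Takahashi identified them in a much larger class of spaces.

**Theorem 1.1** (Kohsaka & Takahashi [12]). *In a smooth, strictly convex and reflexive Banach space, a nonempty closed set $C$ is a generalized nonexpansive retract if and only if $JC$ is closed and convex. Every such set is the range of a sunny retraction satisfying* (1.1).

Thus $E$ carries two convexity structures. The closed convex sets are the ranges of Alber's generalized projections [1], and they do not change under equivalent renorming. The generalized nonexpansive retracts do change. This leads to the following question.

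> *Do the generalized nonexpansive retracts determine the norm? More generally, which bijections between two spaces respect both structures?*

Earlier work compares the two structures for particular sets in a fixed space; see Calvert [4] for subspaces and Honda, Takahashi and Yao [9] for cones. A rigidity theorem in a similar spirit is due to Koldobsky [13]: a linear map preserving Birkhoff orthogonality is a multiple of an isometry. That conclusion is false here, since all equivalent inner products on a Hilbert space have the same retracts. We know of no previous treatment of the question.

It leads to a second question: for which bounded operators $T$ is $T^*J$ the gradient of a convex function? In finite dimensions, the equation $\nabla g=M\nabla f$ was studied by Jodeit and Olver [11]. In infinite dimensions, the closest work concerns Stampfli's *adjoint abelian* operators [20], that is, operators $S$ with $S^*J=JS$. Fleming and Jamison described them on certain sums of Hilbert spaces [7] and on $L^p$ and $C(K)$ [8]. Lángi [14] described the diagonalizable ones in finite-dimensional smooth spaces satisfying a Lipschitz condition, where a decomposition into $L^2$-summands already appears. Recently, Shameem [19] obtained spectral representations in smooth spaces for operators of finite rank, and for compact operators under an additional boundedness condition. To our knowledge, the problem of whether adjoint abelian operators are of scalar type, which goes back to [20], has been settled only in special cases.

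Our main result answers the first question (Theorem 4.5). A bijection between smooth Banach spaces of dimension at least two which respects both structures in both directions has the form $x\mapsto UAx+v$. Here $U$ is a surjective linear isometry, $A$ is a positive spectral integral of $L^2$-projections, and $\mathbb Rv$ is an $L^2$-summand. In the setting of Theorem 1.1, every such map with $A$ invertible respects both structures. In preparation, we answer the second question in an arbitrary real Banach space (Theorem 3.5). We end by proving that every bounded adjoint abelian operator is of scalar type, with no assumption on the Banach space (Theorem 5.1).

## 2. Preliminaries

Banach spaces are nonzero and, except in Section 5, real. The duality mapping of any space is denoted by $J$:
$$Jx=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$
It is the subdifferential of $\frac12\|\cdot\|^2$. Each $Jx$ is nonempty, convex and weak\* compact, and $J(tx)=tJx$ for real $t$. A *selection* is a map $j:E\to E^*$ with $jx\in Jx$ for all $x$.

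If $E$ is smooth, then $J$ is single-valued and norm-to-weak\* continuous, and $J(E)$ is norm dense in $E^*$ by the Bishop–Phelps theorem; see [17]. In this case $\phi\ge0$, and $\phi(x,y)=0$ if and only if $Jx=Jy$. Expanding both sides gives
$$\phi(x,u)=\phi(x,z)+\phi(z,u)+2\langle x-z,Jz-Ju\rangle. \tag{2.1}$$

From now on, *retract* means generalized nonexpansive retract. As in [10, 12], retractions are not required to be continuous. A retraction $R$ is *sunny* if $R(Rx+t(x-Rx))=Rx$ for all $x$ and all $t\ge0$. A bijection $\Psi$ *preserves* a class of sets if $C$ belongs to the class exactly when $\Psi(C)$ does. Since $\phi(tx,ty)=t^2\phi(x,y)$, the maps $tI$ with $t\ne0$ preserve retracts.

A linear projection $P$ is an *$L^2$-projection* if $\|x\|^2=\|Px\|^2+\|x-Px\|^2$ for all $x$; see [2]. Its range is an *$L^2$-summand*. An *$L^2$-spectral measure* on a compact interval $\Lambda$ assigns an $L^2$-projection $P(\Delta)$ to each Borel set $\Delta\subset\Lambda$ so that $P(\Lambda)=I$, $P(\Delta\cap\Delta')=P(\Delta)P(\Delta')$, and $P$ is countably additive in the strong operator topology.

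For a finite Borel partition $\{\Delta_i\}$ of $\Lambda$, we then have $\|x\|^2=\sum_i\|P(\Delta_i)x\|^2$. Hence $b\mapsto\int b\,dP$ extends from simple functions to a contractive algebra homomorphism on the bounded real Borel functions.

We call $A$ an *$L^2$-weight* if
$$A=\int_\Lambda\lambda\,dP(\lambda)$$
for such a measure with $\Lambda\subset[0,\infty)$. Then $A^{1/2}=\int\lambda^{1/2}dP$ is also an $L^2$-weight. On a Hilbert space, the $L^2$-weights are the bounded positive self-adjoint operators. On a Bochner space $L^2(\Omega;X)$, multiplication by a bounded nonnegative measurable function is an $L^2$-weight. If $0$ and $I$ are the only $L^2$-projections, every $L^2$-weight is a multiple of $I$.

A *cycle* is a finite sequence $x_0,\dots,x_m$ with $x_m=x_0$. We use the following classical results.

**Lemma 2.1** ([18a]). *Let $M:E\to E^*$ satisfy $\sum_{i<m}\langle x_i-x_{i+1},Mx_i\rangle\ge0$ for every cycle. Then there is a convex function $G:E\to\mathbb R$ with $Mx\in\partial G(x)$ for all $x$.*

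**Lemma 2.2** (see [18b]). *A real polynomial which is nonnegative on $[0,\infty)$ is a finite sum of polynomials of the forms $p(\lambda)^2$ and $\lambda p(\lambda)^2$. A linear functional on the real polynomials which is nonnegative on all such polynomials is integration against a positive Borel measure on $[0,\infty)$.*

**Lemma 2.3** (see [3]). *A bijection between real vector spaces of dimension at least two which maps lines onto lines is affine.*

## 3. Results on $L^2$-weights

We begin with the elementary direction.

**Lemma 3.1.** *If $A$ is an $L^2$-weight on a Banach space $E$, then $A^*x^*\in J(Ax)$ whenever $x^*\in Jx$.*

*Proof.* By approximation in operator norm, it suffices to treat $A=\sum_ib_iP_i$, where $P_i=P(\Delta_i)$ for a finite partition. The dual of an $\ell_2$-sum is the $\ell_2$-sum of the duals, so $\|y^*\|^2=\sum_i\|P_i^*y^*\|^2$ for all $y^*$. Hence
$$\|x\|^2=\sum_i\langle P_ix,P_i^*x^*\rangle\le\frac12\sum_i\big(\|P_ix\|^2+\|P_i^*x^*\|^2\big)=\|x\|^2 .$$
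Equality holds term by term, so $\langle P_ix,P_i^*x^*\rangle=\|P_ix\|^2=\|P_i^*x^*\|^2$. It follows that $\langle Ax,A^*x^*\rangle$, $\|Ax\|^2$ and $\|A^*x^*\|^2$ all equal $\sum_ib_i^2\|P_ix\|^2$. $\square$

In the next three lemmas, $T\neq0$ is a bounded linear operator on a Banach space $E$, and $\Lambda=[0,\|T\|]$. We assume that there are a selection $j$ and a convex function $g:E\to\mathbb R$ such that
$$T^*jx\in\partial g(x)\qquad(x\in E). \tag{3.1}$$
The idea is that $T$ is symmetric with respect to the Hessian of $\frac12\|\cdot\|^2$. This recalls the symmetrizable operators of Lax [15]. Since the Hessian need not exist, we smooth on finite-dimensional subspaces and retain only first-order inequalities.

**Lemma 3.2.** *There is a selection $k$ with $k(tx)=t\,kx$ for all $t\in\mathbb R$ and $x\in E$, such that*
$$\sum_{i<m}\langle q(T)(x_i-x_{i+1}),kx_i\rangle\ge0 \tag{3.2}$$
*for every cycle and every polynomial $q$ which is nonnegative on $[0,\infty)$.*

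*Proof.* The selections form the convex set $\prod_xJx$, which is compact in the product of the weak\* topologies. Each inequality (3.2) defines a closed convex subset. We first show that finitely many of these inequalities can be satisfied together. By Lemma 2.2, we may assume that each $q$ involved is $p^2$ or $\lambda p^2$.

Let $W$ be the span of the points involved, and let $N$ exceed the degrees of the polynomials $q$. Put
$$V=W+TW+\dots+T^NW,\qquad V_0=W+TW+\dots+T^{N-1}W .$$
Let $f=\frac12\|\cdot\|^2$. The restrictions of $f$ and $g$ to $V$ are convex, hence locally Lipschitz and differentiable almost everywhere. At a common point $y$ of differentiability, (3.1) gives
$$Dg(y)u=\langle Tu,jy\rangle=Df(y)(Tu)\qquad(u\in V_0).$$
Convolving on $V$ with a nonnegative mollifier, we obtain smooth convex functions $f_\varepsilon,g_\varepsilon$ with $Dg_\varepsilon(y)u=Df_\varepsilon(y)(Tu)$ for all $y\in V$ and $u\in V_0$.

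Put $H_y=D^2f_\varepsilon(y)$. Differentiation gives $H_y(Tu,v)=D^2g_\varepsilon(y)(u,v)$. Therefore
$$H_y(Tu,v)=H_y(u,Tv),\qquad H_y(Tu,u)\ge0\qquad(u,v\in V_0).$$
For $u,v\in W$, repeated use of the first identity shows that $H_y(q(T)u,v)$ equals
$$H_y(p(T)u,p(T)v)\quad\text{or}\quad H_y(Tp(T)u,p(T)v),$$
according as $q=p^2$ or $q=\lambda p^2$. In both cases this is a symmetric positive semidefinite form on $W$.

So the smooth $1$-form $u\mapsto Df_\varepsilon(y)(q(T)u)$, with $y,u\in W$, is the differential of a convex function on $W$. Adding its gradient inequalities along a cycle gives
$$\sum_{i<m}Df_\varepsilon(x_i)\big(q(T)(x_i-x_{i+1})\big)\ge0 .$$
Let $\varepsilon\to0$ along a sequence for which $Df_\varepsilon(x)$ converges at each of the finitely many points $x$ involved. Each limit is a subgradient of $f|_V$ at $x$, and it extends to an element of $Jx$ by the Hahn–Banach theorem. Any selection taking these values satisfies the given inequalities.

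By compactness, the selections satisfying all the inequalities (3.2) form a nonempty compact convex set. The maps $k\mapsto t^{-1}k(t\,\cdot)$, $t\ne0$, are commuting continuous affine maps of this set into itself. The Markov–Kakutani theorem [5, Part I] provides a common fixed point. $\square$

Fix such a selection $k$.

**Lemma 3.3.** *The map $q\mapsto q(T)$ extends to an algebra homomorphism $a\mapsto a(T)$ on $C(\Lambda)$ with $\|a(T)\|\le5\|a\|_\infty$. For each $x\in E$ there is a positive measure $\mu_x$ on $\Lambda$ such that*
$$\langle a(T)x,kx\rangle=\int a\,d\mu_x\qquad(a\in C(\Lambda)). \tag{3.3}$$
*If $a\ge0$, then $N_a(x)=(\int a\,d\mu_x)^{1/2}$ is a seminorm which vanishes on $\ker a(T)$.*

*Proof.* For a fixed cycle, the left side of (3.2) is a linear functional of $q$. By Lemma 2.2 it is represented by a positive measure on $[0,\infty)$. The $n$th moment of this measure is $O(\|T\|^n)$, so the measure is concentrated on $\Lambda$. Thus (3.2) holds whenever $q\ge0$ on $\Lambda$.

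The cycle $x,0,x$ gives a measure $\mu_x$ of mass $\|x\|^2$ which satisfies (3.3) for polynomials. Suppose that $0\le q\le1$ on $\Lambda$. The cycle $x,y,0,x$ gives
$$\langle q(T)y,kx\rangle\le\int q\,d\mu_x+\int q\,d\mu_y\le\|x\|^2+\|y\|^2 .$$
For $x=\frac12q(T)y$, the left side is $2\|x\|^2$. Hence $\|q(T)\|\le2$. A polynomial bounded by $1$ in absolute value on $\Lambda$ has the form $2q-1$ with such a $q$, which gives the constant $5$. By the Weierstrass theorem, the homomorphism and (3.3) extend to $C(\Lambda)$, and (3.2) extends to nonnegative continuous functions.

Let $a\ge0$. By Lemma 2.1, there is a convex function $G$ with $G(0)=0$ and $a(T)^*kx\in\partial G(x)$ for all $x$. Since $k$ is homogeneous, the function $t\mapsto G(tx)$ has the subgradient $tN_a(x)^2$ at each $t$. Hence $G=\frac12N_a^2$. So $N_a$ is nonnegative and absolutely homogeneous, and $\{N_a\le1\}$ is convex. Thus $N_a$ is a seminorm. It vanishes on $\ker a(T)$ by (3.3). $\square$

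**Lemma 3.4.** *For all $b\in C(\Lambda)$ and $x\in E$,*
$$\|b(T)x\|^2=\int b^2\,d\mu_x .$$

*Proof.* Let $\delta>0$. Let $a_0,\dots,a_n$ be the piecewise linear partition of unity on $\Lambda$ associated with equally spaced nodes $\lambda_0,\dots,\lambda_n$. Take $n$ so large that $|b-b(\lambda_i)|\le\delta$ on $\operatorname{supp}a_i$ for every $i$.

Supports with distinct indices in the same class modulo $3$ are disjoint. So for $s=0,1,2$, there is $r_s\in C(\Lambda)$ with $\|r_s\|_\infty\le\delta$ and $r_s=b-b(\lambda_i)$ on $\operatorname{supp}a_i$ whenever $i\equiv s \pmod 3$. For such $i$, the vector $b(T)x-b(\lambda_i)x-r_s(T)x$ lies in $\ker a_i(T)$. By Lemma 3.3,
$$\big|N_{a_i}(b(T)x)-|b(\lambda_i)|N_{a_i}(x)\big|\le N_{a_i}(r_s(T)x).$$
Since $\sum_iN_{a_i}(y)^2=\|y\|^2$ for every $y$, the triangle inequality in $\mathbb R^{n+1}$ yields
$$\bigg|\,\|b(T)x\|-\Big(\int\sum_ib(\lambda_i)^2a_i\,d\mu_x\Big)^{1/2}\bigg|\le\Big(\sum_{s=0}^2\|r_s(T)x\|^2\Big)^{1/2}\le5\sqrt3\,\delta\|x\|.$$
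As $\delta\to0$, the integrand tends uniformly to $b^2$. $\square$

These lemmas give our spectral theorem.

**Theorem 3.5.** *For a bounded linear operator $T$ on a real Banach space $E$, the following are equivalent:*

(a) *there are a selection $j$ and a convex function $g:E\to\mathbb R$ with $T^*jx\in\partial g(x)$ for all $x$;*

(b) *$T$ is an $L^2$-weight.*

*When they hold, $T$ has an $L^2$-spectral measure whose values commute with every bounded operator commuting with $T$.*

*Proof.* Assume (b), and put $A=T^{1/2}$ and $g=\frac12\|A\,\cdot\|^2$. For $x^*\in Jx$, Lemma 3.1 gives $T^*x^*\in A^*J(Ax)\subset\partial g(x)$. This proves (a).

Assume (a). The case $T=0$ is trivial, so let $T\ne0$. By Lemma 3.4, for each $x$ the map $b\mapsto b(T)x$ extends to a linear isometry of $L^2(\mu_x)$ into $E$. This defines $b(T)x$ for every bounded Borel function $b$.

Given finitely many vectors $y_1,\dots,y_l$, we can choose continuous functions $b_n$ converging to $b$ in $L^2(\mu_{y_1}+\dots+\mu_{y_l})$. Then $b_n(T)y_i\to b(T)y_i$ for all $i$. It follows that $b(T)$ is linear and commutes with every bounded operator commuting with $T$. Also $\|b(T)\|\le\sup|b|$.

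For continuous $a$, approximating $b$ in $L^2(\mu_x)$ gives $a(T)b(T)x=(ab)(T)x$. Approximating $a$ in $L^2(\mu_x+\mu_{b(T)x})$ extends this identity to bounded Borel $a$.

Now put $P(\Delta)=1_\Delta(T)$. Then $P$ is multiplicative and $\|P(\Delta)x\|^2=\mu_x(\Delta)$. Hence each $P(\Delta)$ is an $L^2$-projection, and $P$ is strongly countably additive. Uniform approximation of $\lambda$ by simple functions gives $T=\int\lambda\,dP$. $\square$

We shall use the theorem in the following form.

**Proposition 3.6.** *Let $S:E\to F$ and $B:F\to E$ be bounded linear operators between real Banach spaces. Suppose that $B^*jx\in J(Sx)$ for some selection $j$ on $E$ and all $x\in E$. Then $T=BS$ is an $L^2$-weight, and $A=T^{1/2}$ satisfies $\|Sx\|=\|Ax\|$ for all $x$.*

*Proof.* The functional $T^*jx=S^*B^*jx$ is a subgradient of $\frac12\|S\,\cdot\|^2$ at $x$, so Theorem 3.5 applies. By Lemma 3.1,
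$$\|Sx\|^2=\langle Sx,B^*jx\rangle=\langle Tx,jx\rangle=\langle Ax,A^*jx\rangle=\|Ax\|^2. \qquad\square$$

## 4. Rigidity theorem

In this section $E$ and $F$ are smooth Banach spaces. Theorem 1.1 fails without reflexivity (Proposition 4.7), so we first prove a substitute. Part (b) below is a weak\* version of [12, Lemma 3.1]. For $w\ne0$ and $c\in\mathbb R$, put
$$H(w,c)=\{x:\langle w,Jx\rangle\le c\}.$$

**Lemma 4.1.**

(a) *Each $H(w,c)$ is a retract.*

(b) *Let $R$ be a retraction onto $C$ satisfying* (1.1), *and let $K$ be the weak\* closed convex hull of $JC$. If $Jx\in K$, then $JRx=Jx$.*

(c) *The set $\{x,y\}$ is a retract if and only if $Jx=Jy$.*

*Proof.* (a) The set is closed because $J$ is norm-to-weak\* continuous. Put $Rx=x$ on $H(w,c)$. For $x\notin H(w,c)$, the continuous function
$$t\mapsto\langle w,J(x-tw)\rangle$$
equals $t\langle w,J(t^{-1}x-w)\rangle$ for $t>0$, and so tends to $-\infty$ as $t\to\infty$. Choose $t>0$ at which it equals $c$, and put $Rx=x-tw$. For $u\in H(w,c)$,
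$$\langle x-Rx,JRx-Ju\rangle=t(c-\langle w,Ju\rangle)\ge0 .$$
Thus (2.1) gives (1.1).

(b) By (1.1), the inequality $\|Rx\|^2-2\langle Rx,\xi\rangle\le\|x\|^2-2\langle x,\xi\rangle$ holds for $\xi\in JC$, and hence for $\xi\in K$. Taking $\xi=Jx$ gives $\phi(Rx,x)=0$.

(c) If $Jx=Jy$, then $\phi$ vanishes on $\{x,y\}^2$, so any retraction satisfies (1.1). Conversely, let $R$ satisfy (1.1) and put $z=(x+y)/2$. We may assume that $Rz=x$. Since $\phi(\cdot,y)$ is convex, $\phi(x,y)\le\phi(z,y)\le\frac12\phi(x,y)$. Hence $Jx=Jy$. $\square$

**Lemma 4.2.** *If a bijection $\Psi:E\to F$ preserves retracts, then every set $\Psi^{-1}(H(w,c))$ has the form $H(w',d)$ with $0\ne w'\in E$.*

*Proof.* Put $C^-=\Psi^{-1}(H(w,c))$ and $C^+=\Psi^{-1}(H(-w,-c))$. These retracts are proper subsets of $E$, and they cover $E$. Let $K^\pm$ be the weak\* closed convex hull of $JC^\pm$.

By Lemma 4.1(c), $Jx=Jy$ implies $J\Psi x=J\Psi y$. So each of $C^\pm$ is a union of fibres of $J$, and Lemma 4.1(b) gives $C^\pm=J^{-1}(K^\pm)$. In particular $K^\pm\ne E^*$. On the other hand, $K^+\cup K^-$ is closed and contains the dense set $J(E)$, so it equals $E^*$.

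By separation, $K^+\subset\{\xi:\langle w',\xi\rangle\ge d_0\}$ for some nonzero $w'\in E$ and some $d_0$. Then $K^-$ contains $\{\xi:\langle w',\xi\rangle<d_0\}$. So only nonnegative multiples of $w'$ can be bounded above on $K^-$. Since $K^-\ne E^*$, separation gives $K^-=\{\xi:\langle w',\xi\rangle\le d\}$ for some $d\in\mathbb R$. $\square$

**Lemma 4.3.** *If a linear bijection $S:E\to F$, not assumed continuous, preserves retracts, then $S=UA$, where $A$ is an invertible $L^2$-weight on $E$ and $U:E\to F$ is a surjective linear isometry.*

*Proof.* Let $0\ne w\in F$. By Lemma 4.2,
$$\{x:\langle w,JSx\rangle\le1\}=H(w',d).$$
The left side contains $0$ and is not a cone, so $d>0$. After rescaling $w'$, we may take $d=1$. The functions $\langle w,JS\,\cdot\rangle$ and $\langle w',J\,\cdot\rangle$ are positively homogeneous and have the same sublevel set at height $1$. Hence their positive parts agree. Since they are odd, they are equal.

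Because $J(E)$ separates the points of $E$, this determines $w'$ uniquely. We obtain a linear map $B:F\to E$ with
$$\langle w,JSx\rangle=\langle Bw,Jx\rangle\qquad(x\in E,\ w\in F).$$
The set $\{JSx:\|x\|\le1\}$ is therefore weak\* bounded, so $S$ is bounded by the uniform boundedness principle. Taking $x=Bw$ gives $\|Bw\|\le\|S\|\|w\|$. Thus $B$ is bounded and $JS=B^*J$.

By Proposition 3.6, there is an $L^2$-weight $A$ with $\|Ax\|=\|Sx\|$ for all $x$. By the open mapping theorem, $\|Ax\|\ge\gamma\|x\|$ for some $\gamma>0$. The spectral measure of $A$ must then vanish on $[0,\gamma/2]$, so $A$ is invertible. Put $U=SA^{-1}$. $\square$

**Lemma 4.4.** *For $v\in F$, the line $\mathbb Rv$ is an $L^2$-summand if and only if*
$$J(y+v)=Jy+Jv\qquad(y\in F). \tag{4.1}$$
*If $\dim F\ge2$ and the translation $y\mapsto y+v$ preserves retracts, then* (4.1) *holds.*

*Proof.* We may assume that $v\ne0$. If $y\mapsto s(y)v$ is an $L^2$-projection onto $\mathbb Rv$, then $\|y+v\|^2-\|y\|^2=(2s(y)+1)\|v\|^2$. Differentiating shows that $J(y+v)-Jy$ is constant, which is (4.1). Conversely, integrating (4.1) and rescaling gives
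$$\|y+tv\|^2=\|y\|^2+2t\langle y,Jv\rangle+t^2\|v\|^2 .$$
Hence $y\mapsto\|v\|^{-2}\langle y,Jv\rangle v$ is an $L^2$-projection.

Now suppose that $\dim F\ge2$ and that the translation preserves retracts. Let $w\ne0$ and $c\in\mathbb R$. By Lemma 4.2,
$$\{y:\langle w,J(y+v)\rangle\le c\}=H(w',d).$$
If $\langle w,Jy\rangle<0$, then $\langle w,J(ty+v)\rangle=t\langle w,J(y+t^{-1}v)\rangle\to-\infty$ as $t\to\infty$. So $ty\in H(w',d)$ for large $t$, and $\langle w',Jy\rangle\le0$. Since $J(F)$ is dense, $w'$ is a positive multiple of $w$.

As $c$ is arbitrary, $\langle w,Jy-Jz\rangle=0$ implies $\langle w,J(y+v)-J(z+v)\rangle=0$. As $w$ is arbitrary,
$$J(y+v)-J(z+v)\in\mathbb R\,(Jy-Jz)\qquad(y,z\in F). \tag{4.2}$$
Taking $z=0$, we can write $J(y+v)-Jv=\theta(y)Jy$ for $y\ne0$. By (4.2), $\theta(y)=\theta(z)$ whenever $Jy$ and $Jz$ are linearly independent. Since $J(F)$ is not contained in a line, $\theta$ is constant. Finally, $J(y+t^{-1}v)-t^{-1}Jv=\theta Jy$ for $t>0$, and letting $t\to\infty$ gives $\theta=1$. $\square$

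We can now answer the question of the introduction.

**Theorem 4.5.** *Let $E$ and $F$ be smooth real Banach spaces of dimension at least two, and let $\Psi:E\to F$ be a bijection. Consider the conditions:*

(a) *$\Psi$ preserves closed convex sets and preserves generalized nonexpansive retracts;*

(b) *$\Psi x=UAx+v$ for all $x$, where $A$ is an invertible $L^2$-weight on $E$, $U:E\to F$ is a surjective linear isometry, and $\mathbb Rv$ is an $L^2$-summand of $F$.*

*Then* (a) *implies* (b). *In particular,* (a) *forces $E$ and $F$ to be linearly isometric. If $E$ is also strictly convex and reflexive, then* (a) *and* (b) *are equivalent.*

*Proof.* Assume (a). A segment is the smallest closed convex set containing its endpoints, so $\Psi([x,y])=[\Psi x,\Psi y]$. Three points are collinear exactly when one lies in the segment joining the other two. Hence $\Psi$ maps lines onto lines. By Lemma 2.3, $\Psi x=Sx+v$ with $S$ a linear bijection.

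The bijections $\Psi$, $2I$ and $\frac12I$ preserve retracts. Hence so does
$$\Psi\circ(2I)\circ\Psi^{-1}\circ(\tfrac12I):\ y\mapsto y-v,$$
and so do its inverse and the map $S=\Psi-v$. Lemmas 4.3 and 4.4 now give (b).

Assume (b), with $E$ strictly convex and reflexive. Then $F$ has the same properties. The map $\Psi$ is an affine homeomorphism, so it preserves closed convex sets. By Lemmas 3.1 and 4.4,
$$J\Psi x=(U^{-1})^*A^*Jx+Jv .$$
Thus $J\Psi(C)$ is the image of $JC$ under an affine homeomorphism of $E^*$ onto $F^*$. By Theorem 1.1, $\Psi$ preserves retracts. $\square$

We make no claim that (b) implies (a) outside the setting of Theorem 1.1. Neither half of (a) can be omitted. Indeed, let $J_2$ and $J_4$ be the duality mappings of the $\ell_2$- and $\ell_4$-norms on $\mathbb R^2$. The identity preserves closed convex sets, and $J_4^{-1}J_2$ preserves retracts, although the two spaces are not isometric.

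**Corollary 4.6.** *Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be complete smooth norms on a real vector space $E$, not assumed equivalent. If they have the same generalized nonexpansive retracts, then*
$$\|x\|_2=\|Ax\|_1\qquad(x\in E)$$
*for an invertible $L^2$-weight $A$ on $(E,\|\cdot\|_1)$.*

*Moreover, the norm of a smooth, strictly convex and reflexive space is determined by its retracts up to a constant factor, among complete smooth norms, if and only if $0$ and $I$ are the only $L^2$-projections.*

*Proof.* Apply Lemma 4.3 to the identity map. If $0$ and $I$ are the only $L^2$-projections, then $A$ is a multiple of $I$. If $P$ is another $L^2$-projection on a smooth, strictly convex and reflexive space, then $\|(I+P)\,\cdot\|$ is not proportional to $\|\cdot\|$. It has the same retracts by Theorem 4.5. $\square$

For example, $L^p(\mu)$ with $1<p<\infty$ and $p\ne2$ has no nontrivial $L^2$-projection [2], so its retracts determine its norm up to a factor.

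The next proposition shows that the last assertion of Theorem 1.1 fails in every nonreflexive smooth space.

**Proposition 4.7.** *Every nonreflexive smooth Banach space has a generalized nonexpansive retract onto which no sunny retraction satisfies* (1.1).

*Proof.* By James's theorem, some $\xi\in E^*$ of norm one does not attain its norm. Put
$$C=\{x:\|Jx-2\xi\|\le1\},\qquad h(x)=\tfrac12\|x\|^2-2\langle x,\xi\rangle .$$
The set $C$ is closed. For $x\notin C$, Ekeland's principle [6] gives a point $Rx$ which minimizes $h+\|\cdot-Rx\|$ and satisfies $h(Rx)+\|x-Rx\|\le h(x)$. The minimizing property gives $Rx\in C$. For $u\in C$,
$$\tfrac12\phi(x,u)-\tfrac12\phi(Rx,u)=h(x)-h(Rx)-\langle x-Rx,Ju-2\xi\rangle\ge0 .$$
With $Rx=x$ on $C$, this shows that $C$ is a retract.

Suppose that a sunny retraction onto $C$ satisfies (1.1) and sends $0$ to $z$. Then $\phi(z,u)\le\phi((1-t)z,u)$ for $u\in C$ and $t\ge0$. Differentiating at $t=0$ gives $\langle z,Ju\rangle\ge\|z\|^2$. Since $JC$ is dense in the closed ball of radius $1$ about $2\xi$, we get $2\langle z,\xi\rangle-\|z\|\ge\|z\|^2$. But $\|z\|=\|Jz\|\ge1$, so $\langle z,\xi\rangle\ge\|z\|>0$. This contradicts the choice of $\xi$. $\square$

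## 5. Application to adjoint abelian operators

Let $X$ be a real or complex Banach space. A compatible *semi-inner product* [16] is a form $[x,y]=\varphi_y(x)$, where $\varphi_y\in X^*$ and $\varphi_y(y)=\|y\|^2=\|\varphi_y\|^2$. A bounded linear operator $S$ is *adjoint abelian* [20] if
$$[Sx,y]=[x,Sy]\qquad(x,y\in X)$$
for some such form. It is of *scalar type* if $S=\int\lambda\,dQ(\lambda)$ for a strongly countably additive spectral measure $Q$; see [5, Part III]. On a complex space, an $L^2$-weight will mean one on the underlying real space whose spectral projections are complex linear.

**Theorem 5.1.** *Let $S$ be a bounded adjoint abelian operator on a real or complex Banach space $X$. Then:*

(a) *$S=UA=AU$, where $A$ is an $L^2$-weight and $U$ is a linear isometry with $U^2=I$;*

(b) *$S$ is of scalar type, with a spectral measure on the real line consisting of projections of norm at most one.*

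*If $X$ is smooth, every operator of the form* (a) *is adjoint abelian.*

*Proof.* The map $jy=\operatorname{Re}\varphi_y$ is a selection on the underlying real space, and $S^*jx=j(Sx)$. By Proposition 3.6 with $B=S$, there is an $L^2$-weight $A$ with $A^2=S^2$ and $\|Ax\|=\|Sx\|$. By Theorem 3.5, we may take its spectral measure $P$ to commute with $S$ and, in the complex case, with multiplication by $i$.

Put $P_0=P(\{0\})$ and $X_1=(I-P_0)X$. Since $AP_0=0$, we have $P_0S=SP_0=0$. Hence $SX\subset X_1$. Both $AX$ and $A^2X$ are dense in $X_1$, because they contain the range of $P(\{\lambda\ge1/n\})$ for every $n$.

So $Ax\mapsto Sx$ extends to a linear isometry $U_1$ of $X_1$ into itself. Put
$$U=P_0+U_1(I-P_0).$$
Since $P_0$ is an $L^2$-projection, $U$ is an isometry, and $UA=S$. For each Borel set $\Delta$,
$$UP(\Delta)Ax=SP(\Delta)x=P(\Delta)UAx .$$
Thus $U$ commutes with $P(\Delta)$ on $X_1$, and it does so trivially on $P_0X$. In particular $UA=AU$. Now $U^2A^2=S^2=A^2$ gives $U^2=I$. This proves (a).

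Regard $P$ as a measure on $\mathbb R$, and put $Q_\pm=\frac12(I\pm U)$. These are complementary contractive projections commuting with $P$. Hence
$$Q(\Delta)=Q_+P(\Delta)+Q_-P(-\Delta)$$
is a strongly countably additive spectral measure with compact support, and
$$\int\lambda\,dQ=Q_+A-Q_-A=S .$$
Consider the four sets into which $\Delta$ and $-\Delta$ divide $\mathbb R$. The ranges of their $P$-projections decompose $X$ as an $\ell_2$-sum. The operator $Q(\Delta)$ leaves these ranges invariant and acts on them as $I$, $Q_+$, $Q_-$ and $0$. Hence $\|Q(\Delta)\|\le1$, which proves (b).

Finally, let $X$ be smooth and let $S$ be as in (a). On the underlying real space, $JU=(U^{-1})^*J=U^*J$, and $JA=A^*J$ by Lemma 3.1. Therefore $JS=U^*A^*J=S^*J$. A complex linear functional is determined by its real part, so $[Sx,y]=[x,Sy]$ in the complex case as well. $\square$

The conclusion obtained in [8] for $C(K)$ and $L^p$ thus has a general source.

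**Corollary 5.2.** *If a real or complex Banach space has no $L^2$-projections other than $0$ and $I$, then every bounded adjoint abelian operator on it is a nonnegative multiple of a linear isometry whose square is $I$.*
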